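# One attention head uniformly approximates operators between function spaces at the optimal token rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much attention, and how many tokens, a transformer needs to approximate a nonlinear operator between negative-order Sobolev spaces. Furuya, Mis, Dokmanić, de Hoop and Lassas proved that deep function graph transformers converge to such an operator at each bounded input, through five iterated limits and under an additional smoothness hypothesis. We show that one softmax layer with one head, whose query, key and value are scalars, approximates every continuous operator $H^{-s}\to H^{-s'}$ uniformly on compact sets. On bounded inputs it attains the error $\omega(CN^{-s/d})$ from $N$ mollified samples, where $\omega$ is the modulus of continuity of the operator. For Hölder operators, no continuous tokenization has a better worst-case rate. With a number of heads depending only on the dimensions, one set of weights serves a whole family of irregular meshes, without quadrature weights.

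## 1 Introduction

In this paper, we revisit universal approximation of operators by transformers. A function $h:\Omega\subset\mathbb R^d\to\mathbb R^n$ enters a transformer as a list of tokens $(x_j,h(x_j))$, or equivalently as an empirical measure on its graph. A rough function is first mollified at a scale $\tau$. Write $\mathbf M_{N,\tau}(h)$ for the resulting measure and $\mathbf F_\varepsilon$ for the map that smooths output tokens into a function. The main theorem of Furuya et al. (2026a, Theorem 2) states that

$$
A(h)=\lim_{\tau\to0}\lim_{\eta\to0}\lim_{\varepsilon\to0}\lim_{N\to\infty}\lim_{m\to\infty}\mathbf F_\varepsilon\circ G_{\eta,m}\circ\mathbf M_{N,\tau}(h)\quad\text{in }H^{-s'} \tag{1}
$$

for each $h$ with values in $[-L,L]^n$. The transformers $G_{\eta,m}$ have bounded token dimension and unrestricted depth. The operator $A$ must be continuous from $H^{-s}$ to $H^{-s'}$ and also from $C^k$ to $C^1$. The authors note that (1) is not uniform in $h$, gives no rate, and does not identify an optimal tokenization. They also ask about the role of depth. We address these four points.

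**Prior work.** The proof of (1) uses the in-context universality theorem of Furuya et al. (2025), which allows arbitrary depth. Furuya et al. (2026b) extend that approach to operators between measures. Mis et al. (2026) represent Wasserstein–Hölder operators exactly by an abstract architecture that generalizes attention.

Shallow models have so far needed growing width for uniform approximation of operators. This is the case for averaging neural operators (Lanthaler et al., 2023) and continuum attention (Calvello et al., 2024). In de Feo (2026), the depth or the number of heads grows with the number of tokens. Yan et al. (2026) obtain rates with two blocks whose embedding dimension exceeds the number of samples. Kajitsuka and Sato (2024) use one head, but fix the sequence length and average the error over inputs.

Several of our ingredients are known. Shifted families of cubes labeled by rationally independent numbers come from the superposition theorem (Kolmogorov, 1957; Ostrand, 1965). Many samples are packed into one number by Yu et al. (2021) and Jiao et al. (2025). Our error benchmark is the diameter of information from optimal recovery (Micchelli and Rivlin, 1977). For freely chosen linear measurements the order $N^{-s/d}$ is classical, and our lower bound follows DeVore et al. (1989).

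### Our contributions

**1. One scalar head.** The attention layer need not grow with the accuracy, even for the worst input (Theorem 1). The new device is to let the query choose a threshold, so that every input is decoded correctly at most output locations.

**2. Uniform approximation.** We replace (1) by a single uniform limit. The $C^k\to C^1$ hypothesis is removed, and inputs may be arbitrary elements of $H^{-s}$ (Theorem 2).

**3. Optimal token rate.** With the classical mollifier, the encoder in (1) gives the error $\omega(CN^{-s/d})$, although its mollification scale is much coarser than the mesh (Theorem 3).

**4. Sharpness.** No continuous encoder improves this order for Hölder operators. Our dependence on $\tau$ is also sharp (Theorem 4).

## 2 Graph measures and meshes

Let $\Omega\subset\mathbb R^d$ be a bounded open set with smooth boundary, or the open unit cube. Let $\bar\lambda$ be its normalized Lebesgue measure and $\mathsf d(x)=\operatorname{dist}(x,\partial\Omega)$. For $s\ge0$, $H^{-s}$ is the dual of $H^s_0(\Omega;\mathbb R^n)$, with norm $\|\cdot\|_{-s}$. Set

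$$\mathcal B=L^\infty(\Omega;[-L,L]^n).$$

This set is weakly compact in $L^2$, hence compact in $H^{-s}$ for $s>0$. It therefore equals the $H^{-s}$-closure of $C(\overline\Omega;[-L,L]^n)$, which is the input class of (1).

A *mollifier* is a smooth, even, nonnegative function $\rho$ of integral one, supported in the closed unit ball. The *classical mollifier* is $\rho(x)=c_d\exp(-1/(1-|x|^2))$ for $|x|<1$. Put $\rho_\tau=\tau^{-d}\rho(\cdot/\tau)$ and $\Omega_\tau=\{x\in\Omega:\mathsf d(x)>4\tau\}$, which we always assume nonempty. Following Furuya et al. (2026a), define

$$\chi_\tau=\rho_\tau*\mathbf 1_{\Omega_\tau},\qquad R_\tau h=\rho_\tau*(\chi_\tau h).$$

In $\overline\Omega$, the cutoff $\chi_\tau$ is $0$ where $\mathsf d\le3\tau$ and $1$ where $\mathsf d\ge5\tau$. Thus $R_\tau h$ vanishes outside $\Omega$ and where $\mathsf d\le2\tau$. Since $R_\tau h(x)=\langle h,\chi_\tau\rho_\tau(x-\cdot)\rangle$, the map $R_\tau$ sends bounded subsets of $H^{-s}$ to uniformly bounded, uniformly Lipschitz families.

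For a sampling measure $\sigma\in\mathcal P(\overline\Omega)$, the encoder and decoder are

$$\mathbf M_{\sigma,\tau}(h)=(\mathrm{id},R_\tau h)_\#\sigma,\qquad (\mathbf F_\varepsilon\gamma)(x)=\operatorname{vol}(\Omega)\int\rho_\varepsilon(x-x')\,y'\,d\gamma(x',y').$$

A *mesh* is a finite list $X=(x_1,\dots,x_N)$ in $\overline\Omega$. Its empirical measure is $\sigma_X=\frac1N\sum_j\delta_{x_j}$, and its fill distance is $\Delta_X=\max_{x\in\overline\Omega}\operatorname{dist}(x,X)$. We write $\mathbf M_{X,\tau}$ for $\mathbf M_{\sigma_X,\tau}$.

A sequence of points is *regularly distributed* if its initial segments $X_N$ satisfy $W_1(\sigma_{X_N},\bar\lambda)\to0$, where $W_1$ is the Wasserstein distance. In (1), $\mathbf M_{N,\tau}=\mathbf M_{X_N,\tau}$ for such a sequence.

**Definition 1.** Given positive numbers $w_N\to0$, a mesh $X$ of $N$ points is *admissible* if $W_1(\sigma_X,\bar\lambda)\le w_N$.

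A suitable choice of $(w_N)$ admits all initial segments of a given regularly distributed sequence, together with every mesh up to any prescribed size.

## 3 Shallow function graph transformers

**Definition 2.** A *shallow transformer with $H$ heads* consists of ReLU multilayer perceptrons (MLPs) $q:\mathbb R^d\to\mathbb R$, $k_i,v_i:\mathbb R^{d+n}\to\mathbb R$ for $1\le i\le H$, and $\Phi:\mathbb R^{d+H}\to\mathbb R^n$. For a compactly supported probability measure $\mu$, it computes

$$a_i(\mu,x)=\frac{\int e^{q(x)k_i(z)}v_i(z)\,d\mu(z)}{\int e^{q(x)k_i(z)}\,d\mu(z)},\qquad \widehat p(\mu,x)=\Phi\big(x,a_1(\mu,x),\dots,a_H(\mu,x)\big). \tag{2}$$

Its action on measures is $G(\mu)=\Gamma(\mu,\cdot)_\#\mu$, where $\Gamma(\mu,(x,y))=(x,\widehat p(\mu,x))$.

This is a function graph transformer built from the layers of Furuya et al. (2026a). An MLP sends $(x,y)$ to $(x,q,k_1,v_1,\dots,k_H,v_H)$, one self-attention layer selects these coordinates, and a second MLP applies $\Phi$. For $H=1$, a token has three hidden coordinates besides its position. Formula (2) can also be read as one cross-attention layer, evaluated at any query point $x$.

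The next lemma, proved in Appendix B, relates $\widehat p(\mu,\cdot)$ to the decoder $\mathbf F_\varepsilon$.

**Lemma 1.** *Fix a shallow transformer, a compact set $Z\subset\mathbb R^{d+n}$ and $\delta>0$. For every small $\varepsilon>0$ there is $r>0$ such that*

$$\big\|\mathbf F_\varepsilon\big((\mathrm{id},\widehat p(\mu,\cdot))_\#\nu\big)-\widehat p(\mu,\cdot)\big\|_{L^2}\le\delta$$

*for all $\mu\in\mathcal P(Z)$ and all $\nu\in\mathcal P(\overline\Omega)$ with $W_1(\nu,\bar\lambda)\le r$.*

## 4 Universal approximation with one attention layer

Let $s,s'\ge0$, $\mathcal K\subset H^{-s}$ and $A:\mathcal K\to H^{-s'}$. For $X\subset\overline\Omega$, set

$$\operatorname{osc}_{\tau,\delta}(X)=\sup\big\{\|A(h)-A(h')\|_{-s'}:\ h,h'\in\mathcal K,\ |R_\tau h-R_\tau h'|\le\delta\text{ on }X\big\}.$$

Any method that receives the token values on $X$ to accuracy $\delta/2$ has worst-case error at least half of this quantity. A shallow transformer nearly attains the quantity itself.

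**Theorem 1.** *Let $\mathcal K$ be bounded, let $A(\mathcal K)$ be relatively compact, and fix $\tau,\delta>0$.*

*(i) For every nonempty finite set $P\subset\Omega$, there are a shallow transformer with one head, a mesh $X^*$ of $(n+1)|P|$ points, and $r>0$ such that*

$$\sup_{h\in\mathcal K}\|\widehat p(\mathbf M_{\sigma,\tau}(h),\cdot)-A(h)\|_{-s'}\le\operatorname{osc}_{\tau,\delta}(P)+\delta$$

*for $\sigma=\sigma_{X^*}$ and for every $\sigma$ with $W_1(\sigma,\bar\lambda)\le r$.*

*(ii) For every sequence $w_N\to0$, there is a shallow transformer with $d+n+3$ heads such that*

$$\sup_{h\in\mathcal K}\|\widehat p(\mathbf M_{X,\tau}(h),\cdot)-A(h)\|_{-s'}\le\operatorname{osc}_{\tau,\delta}(X)+\delta$$

*simultaneously for all admissible meshes $X$ with $\Delta_X\le\tau$.*

The proof is in Appendix A. The idea is as follows. An average of quantized token values can encode all the samples in one number. A continuous quantizer, however, has transition zones, and one token in such a zone spoils the code. We give each token a depth $\kappa(z)\in[0,1]$ that vanishes in these zones, and take

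$$q(x)=e^{\beta t(x)},\qquad k(z)=-e^{-\beta\kappa(z)}.$$

For large $\beta$, the attention weight is almost $1$ if $\kappa(z)>t(x)$ and almost $0$ if $\kappa(z)<t(x)$. Whatever the input, most thresholds $t\in[0,1]$ then give a clean code. We let $t(x)$ oscillate rapidly through $[0,1]$, so the remaining thresholds contribute little to the output norm.

## 5 Approximation of nonlinear operators

### 5.1 Uniform approximation

**Theorem 2.** *Let $s,s'\ge0$, let $\mathcal D\subset H^{-s}$ be closed, and let $A:\mathcal D\to H^{-s'}$ be continuous. There are shallow transformers $G_m$ with one head, and positive numbers $\tau_m,\varepsilon_m,r_m\to0$, such that*

$$\lim_{m\to\infty}\ \sup_{h\in\mathcal K}\ \sup_{W_1(\sigma,\bar\lambda)\le r_m}\big\|\mathbf F_{\varepsilon_m}\circ G_m\circ\mathbf M_{\sigma,\tau_m}(h)-A(h)\big\|_{-s'}=0$$

*for every compact $\mathcal K\subset\mathcal D$. In particular, for every regularly distributed sequence there is $m=m(N)\to\infty$ with*

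$$A(h)=\lim_{N\to\infty}\mathbf F_{\varepsilon_m}\circ G_m\circ\mathbf M_{N,\tau_m}(h)\quad\text{uniformly on compact subsets of }\mathcal D.$$

See Appendix B for the proof. For $s>0$, the choice $\mathcal D=\mathcal K=\mathcal B$ gives uniform convergence on the entire input class of (1), with the same encoder and decoder. The choice $\mathcal D=H^{-s}$ covers inputs outside that class, such as Dirac masses when $s>d/2$.

### 5.2 The rate in the number of tokens

In this subsection, $s>0$, $s-\frac12\notin\mathbb Z$, and $\rho$ is the classical mollifier. The constants $C,\tau_0,N_0$ depend only on $\Omega,n,L,s$. The main analytic step is a stability estimate.

**Proposition 1.** *For each $\tau\le\tau_0$ there is $\delta_\tau>0$ with the following property. If $\Delta_X\le\tau|\log\tau|^{-3}$ and $h,h'\in\mathcal B$ satisfy $|R_\tau h-R_\tau h'|\le\delta_\tau$ on $X$, then*

$$\|h-h'\|_{-s}\le C\big(\Delta_X^s+\tau^{s+1/2}\big).$$

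Thus the samples resolve the input down to the mesh scale, far below $\tau$. This holds even though the Fourier transform of $\rho$ may vanish. The second term comes from the boundary layer that $R_\tau$ discards.

A continuous operator on the compact set $\mathcal B$ has a modulus of continuity

$$\omega(t)=\sup\{\|A(h)-A(h')\|_{-s'}:h,h'\in\mathcal B,\ \|h-h'\|_{-s}\le t\},$$

which tends to $0$ with $t$.

**Theorem 3.** *Let $A:\mathcal B\to H^{-s'}$ be continuous and let $\delta>0$.*

*(i) Let $N\ge N_0$ and $\tau=N^{-2s/(d(2s+1))}$. There are a mesh $X$ of at most $N$ points and a shallow transformer with one head such that*

$$\sup_{h\in\mathcal B}\|\widehat p(\mathbf M_{X,\tau}(h),\cdot)-A(h)\|_{-s'}\le\omega(CN^{-s/d})+\delta.$$

*The same transformer satisfies this bound for all sampling measures close enough to $\bar\lambda$.*

*(ii) Let $\tau\le\tau_0$ and $w_N\to0$. There is a shallow transformer with $d+n+3$ heads such that*

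$$\sup_{h\in\mathcal B}\|\widehat p(\mathbf M_{X,\tau}(h),\cdot)-A(h)\|_{-s'}\le\omega\big(C(\Delta_X^s+\tau^{s+1/2})\big)+\delta$$

*for all admissible meshes with $\Delta_X\le\tau|\log\tau|^{-3}$.*

Both results are proved in Appendix C. There we also show that any other mollifier achieves every exponent below $s/d$ in (i). In (ii), the transformer is not told which mesh is used. By Lemma 1, the bounds persist if the output is tokenized on a sufficiently fine, equidistributed query mesh and decoded by $\mathbf F_\varepsilon$.

### 5.3 Lower bounds

For an encoder $T$ on $\mathcal B$, let

$$e(A,T)=\inf_D\sup_{h\in\mathcal B}\|D(T(h))-A(h)\|_{-s'},$$

where $D$ ranges over all maps. Fix $0<\alpha\le1$ and $g\in H^{-s'}$ of norm one. The operators $A_{h_0}(h)=\|h-h_0\|_{-s}^\alpha\,g$ satisfy $\omega(t)\le t^\alpha$.

**Theorem 4.** *Let $s>0$. There is $c>0$ such that the following hold.*

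*(i) For every continuous $T:\mathcal B\to\mathbb R^k$, some $h_0\in\mathcal B$ has $e(A_{h_0},T)\ge ck^{-\alpha s/d}$. If $T$ is linear, one can take $h_0=0$. If $s'=s$, then also $e(\mathrm{id},T)\ge ck^{-s/d}$ for every continuous $T$.*

*(ii) For every mesh $X$ of $N$ points and every small $\tau$,*

$$e(A_0,\mathbf M_{X,\tau})\ge c\big(N^{-s/d}+\tau^{s+1/2}\big)^\alpha.$$

The proof is in Appendix D. Since $N$ tokens carry $(d+n)N$ numbers, Theorem 3(i) has the optimal order among all continuous tokenizations chosen independently of the operator. For meshes with $\Delta_X=O(N^{-1/d})$, both terms in Theorem 3(ii) are sharp.

Part (i) also shows that the query matters. If $q$ were constant in (2), no bounded number of heads could approximate even the identity on $\mathcal B$.

## 6 Conclusions

In the topology of (1), one scalar attention head is uniformly universal. It also attains the optimal order of accuracy per input token, and mollified point samples are an optimal tokenization.

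The results have limitations. We do not bound the sizes or weights of the MLPs, and the construction needs high numerical precision. The rates count input tokens; we do not bound the size of the output mesh required by $\mathbf F_\varepsilon$. Finally, the outputs converge in $L^2$ or a negative Sobolev norm. We make no claim about the supremum norm.

## Appendix A. Proof of Theorem 1

### A.1 Setting and notation

Let $\mathcal F=R_\tau(\mathcal K)$. Its members have a common Lipschitz constant $\Lambda\ge1$, and their graphs lie in a compact set $Z=\overline\Omega\times[-B,B]^n$. Choose $h_1,\dots,h_M\in\mathcal K$ such that every $f\in\mathcal F$ is uniformly within $\delta/2$ of some $f_l=R_\tau h_l$. We abbreviate $\operatorname{osc}=\operatorname{osc}_{\tau,\delta}$ and $\|\cdot\|=\|\cdot\|_{-s'}$, and set

$$K=\operatorname{diam}A(\mathcal K)+\delta,\qquad\eta=\frac{\delta^2}{50K^2}.$$

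A *gate* is a pair of continuous functions $\kappa:Z\to[0,1]$ and $v:Z\to\mathbb R$. A *scheme* consists of gates $(\kappa_i,v_i)_{i=1}^H$, a mass threshold $m_0>0$, and a continuous map $\pi$ from $\mathbb R^H$ to the probability vectors on $\{1,\dots,M\}$.

A *reading* of $\mu\in\mathcal P(Z)$ at level $t\in(0,1)$ is a vector $b\in\mathbb R^H$ such that

$$b_i=\frac1{\mu(\kappa_i>t)}\int_{\{\kappa_i>t\}}v_i\,d\mu\qquad\text{whenever }\mu(\kappa_i>t)\ge m_0.$$

Its other coordinates are arbitrary. The scheme *identifies $f$ on $X$ from $\mu$ at level $t$* if every such reading satisfies

$$\pi_l(b)>0\ \Longrightarrow\ |f_l-f|\le\delta\text{ on }X.$$

Decreasing $m_0$ preserves this property.

### A.2 From schemes to transformers

**Lemma 2.** *Every scheme with $H$ gates yields a shallow transformer with $H$ heads with the following property. Let $h\in\mathcal K$, $\mu\in\mathcal P(Z)$ and $X\subset\overline\Omega$. If the scheme identifies $R_\tau h$ on $X$ from $\mu$ at all levels outside a set of measure at most $\eta$, then*

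$$\|\widehat p(\mu,\cdot)-A(h)\|\le\operatorname{osc}(X)+\delta.$$

*Proof.* **Step 1: Thresholding by softmax.** For $\beta>0$, put

$$W_i(t,z)=\exp\big(-e^{\beta(t-\kappa_i(z))}\big),\qquad a_i^\beta(\mu,t)=\frac{\int W_iv_i\,d\mu}{\int W_i\,d\mu}.$$

We have $1-\exp(-e^u)\le e^u$ and $\exp(-e^u)\le e^{-u}$. Hence

$$|W_i-\mathbf 1_{\{\kappa_i>t\}}|\le e^{-\beta|t-\kappa_i|}.$$

Let $b(\mu,t)$ be the reading whose arbitrary coordinates agree with $a^\beta(\mu,t)$. Since $\int(v_i-a_i^\beta)W_i\,d\mu=0$, every other coordinate satisfies

$$(b_i-a_i^\beta)\,\mu(\kappa_i>t)=\int(v_i-a^\beta_i)\big(\mathbf 1_{\{\kappa_i>t\}}-W_i\big)\,d\mu.$$

With $V=\max_i\|v_i\|_\infty$, Fubini's theorem gives

$$\int_0^1|b_i(\mu,t)-a_i^\beta(\mu,t)|\,dt\le\frac{4V}{m_0\beta}\qquad\text{for every }\mu\in\mathcal P(Z). \tag{3}$$

**Step 2: Decoding.** Choose $g_l\in C(\overline\Omega;\mathbb R^n)$ with $\|g_l-A(h_l)\|\le\delta/5$, and set $\Psi(b)=\sum_l\pi_l(b)g_l$. Then $\|\Psi(b)-A(h)\|\le K$ for all $b$. At a level where the scheme identifies $R_\tau h$, convexity gives

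$$\|\Psi(b(\mu,t))-A(h)\|\le\operatorname{osc}(X)+\delta/5.$$

The map $\Psi$ is uniformly continuous on $[-V,V]^H$. By (3) and Markov's inequality, we can fix $\beta$ so that, for every $\mu$, the bound $\|\Psi(a^\beta)-\Psi(b)\|\le\delta/5$ holds outside a set of levels of measure at most $\eta$. Therefore

$$\Big(\int_0^1\|\Psi(a^\beta(\mu,t))-A(h)\|^2dt\Big)^{1/2}\le\operatorname{osc}(X)+\frac{2\delta}5+K\sqrt{2\eta}=\operatorname{osc}(X)+\frac{3\delta}5. \tag{4}$$

**Step 3: Distributing the levels in space.** Let $t_j(x)=2\operatorname{dist}(jx^{(1)},\mathbb Z)$, where $x^{(1)}$ is the first coordinate of $x$. For continuous $U$ on $[0,1]\times\overline\Omega$,

$$U(t_j(\cdot),\cdot)\rightharpoonup\int_0^1U(t,\cdot)\,dt\quad\text{weakly in }L^2(\Omega).$$

For products $U_1(t)U_2(x)$ this is the Riemann–Lebesgue lemma, and sums of products are uniformly dense. It follows that, for $g\in H^{-s'}$,

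$$\lim_{j\to\infty}\|U(t_j(\cdot),\cdot)-g\|\le\Big(\int_0^1\|U(t,\cdot)-g\|^2dt\Big)^{1/2}. \tag{5}$$

For $s'>0$, use the compact embedding $L^2\subset H^{-s'}$ and Jensen's inequality. For $s'=0$, expand the square and apply the weak convergence to both $U$ and $|U|^2$.

Take $U_\mu(t,x)=\Psi(a^\beta(\mu,t))(x)$. These functions form a compact set in the uniform norm, because $a^\beta$ is continuous on the compact space $\mathcal P(Z)\times[0,1]$. The set $A(\mathcal K)$ is relatively compact. The norms in (5) are Lipschitz in $(U,g)$, uniformly in $j$. By applying (5) on a finite net, we find one $j$, independent of $\mu$ and $h$, for which (4) implies

$$\|U_\mu(t_j(\cdot),\cdot)-A(h)\|\le\operatorname{osc}(X)+4\delta/5.$$

**Step 4: MLPs.** The function $U_\mu(t_j(x),x)$ has the form (2), with

$$q=e^{\beta t_j},\qquad k_i=-e^{-\beta\kappa_i},\qquad\Phi(x,b)=\Psi(b)(x).$$

Approximate $q$ on $\overline\Omega$, $k_i$ and $v_i$ on $Z$, and $\Phi$ on $\overline\Omega\times[-V-1,V+1]^H$ uniformly by ReLU MLPs. The denominators in (2) have a positive lower bound independent of $\mu$ and $x$. So sufficiently good approximations change the output by at most $\delta/5$, for all $\mu$. ∎

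If $A(\mathcal K)\subset\mathcal B$, we may choose the $g_l$ with values in $[-L,L]^n$ and clip $\Phi$. The output tokens then stay in that box.

### A.3 Cubes and codes

The following covering is the one used in the superposition theorem.

**Lemma 3.** *For $D\ge1$ and $\ell>0$, there are Lipschitz functions $\theta_0,\dots,\theta_D:\mathbb R^D\to[0,1]$ with $\max_i\theta_i\equiv1$. The support of each $\theta_i$ is a locally finite union of disjoint closed cubes of diameter at most $\ell$.*

*Proof.* Put $e=\ell/\sqrt D$. Let $\Pi_i$ be the set of points having some coordinate in $e(\mathbb Z+i/(D+1))$. A real number is at distance less than $e/(2D+2)$ from at most one of these $D+1$ lattices. A point has $D$ coordinates, so its distance from some $\Pi_i$ is at least $e/(2D+2)$. Take

$$\theta_i(z)=\min\big\{1,\big((4D+4)\operatorname{dist}(z,\Pi_i)/e-1\big)_+\big\}.\qquad∎$$

Given finitely many disjoint compact subsets of $Z$, called *cells*, assign them real *codes* that are linearly independent over $\mathbb Q$. By Tietze's theorem, some continuous $v$ equals the assigned code on each cell. We say that $v$ *codes* the cells. A rational linear combination of the codes determines its coefficients.

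### A.4 One gate and proof of part (i)

**Lemma 4.** *Let $P=\{x_1,\dots,x_J\}\subset\Omega$ and $P^+=\{x\in\overline\Omega:\operatorname{dist}(x,P)\le\delta/(8\Lambda)\}$. There are a scheme with one gate, a mesh $X^*$ of $(n+1)J$ points, and $r>0$ with the following property. If $\sigma=\sigma_{X^*}$ or $W_1(\sigma,\bar\lambda)\le r$, the scheme identifies each $f\in\mathcal F$ on $P^+$ from $(\mathrm{id},f)_\#\sigma$, at all levels outside a set of measure at most $\eta$.*

*Proof.* Take $\theta_0,\dots,\theta_n$ on $\mathbb R^n$ from Lemma 3, with cube diameter at most $\delta/4$. Set $\zeta=\eta/(2(n+1)J)$. Choose disjoint balls $B_j\subset\Omega$ centered at $x_j$, so small that

$$|\theta_i(f(x))-\theta_i(f(x_j))|\le\zeta\qquad(x\in B_j,\ f\in\mathcal F,\ 0\le i\le n). \tag{6}$$

In each $B_j$, choose $n+1$ disjoint closed balls $E_{j,i}$ with centers $x_{j,i}$. All these balls have the same radius $\ell$, and their centers form $X^*$. Define

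$$\kappa(x,y)=\sum_{j,i}\min\big\{(1-|x-x_{j,i}|/\ell)_+,\ \theta_i(y)\big\}.$$

Let $v$ code the nonempty cells $Z\cap(E_{j,i}\times Q)$, where $Q$ is a cube of $\theta_i$.

Call $t\in(0,1)$ *good* for $f$ if $|t-\theta_i(f(x_j))|>\zeta$ for all $j,i$. The other levels have measure at most $\eta$. For a good level, let

$$I=\{(j,i):\theta_i(f(x_j))>t\}.$$

Since $\max_i\theta_i=1$, the set $I$ contains a pair $(j,i)$ for every $j$, and $1-t>\zeta$. By (6),

$$\{x:\kappa(x,f(x))>t\}=\bigcup_{(j,i)\in I}B\big(x_{j,i},(1-t)\ell\big). \tag{7}$$

For $(j,i)\in I$, the connected set $f(B_j)$ lies in $\{\theta_i>0\}$. It therefore lies in one cube $Q_{j,i}$, which contains $f(x_j)$.

The balls in (7) have equal masses under $\bar\lambda$, and also under $\sigma_{X^*}$. These masses are at least

$$2m_0:=\min\big\{\bar\lambda(B(x_{1,0},\zeta\ell)),\ 1/((n+1)J)\big\}.$$

For both sampling measures, the reading is thus the arithmetic mean of the codes of the cells indexed by $(j,i,Q_{j,i})$, $(j,i)\in I$. Call this mean a *signature* of $f$.

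Only finitely many signatures occur, and each determines its cells. If $f$ and $f'$ share a signature, then $f(x_j)$ and $f'(x_j)$ lie in a common cube for every $j$. Hence $|f-f'|\le\delta/4$ on $P$, and $|f-f'|\le\delta/2$ on $P^+$.

For each signature $b$, choose one $f'\in\mathcal F$ that has it, and an index $l(b)$ with $\|f_{l(b)}-f'\|_\infty\le\delta/2$. Let $\pi$ be continuous and equal to the point mass at $l(b)$ on a neighborhood of each signature $b$. This proves the claim for $\bar\lambda$ and $\sigma_{X^*}$.

Finally, let $\sigma\to\bar\lambda$ in $W_1$. Then $\sigma(B(x_{j,i},u))\to\bar\lambda(B(x_{j,i},u))$ uniformly in $u$, because the limiting distribution function is continuous. So the masses in (7) eventually exceed $m_0$, and the readings converge to the signatures, uniformly over $f$ and its good levels. This gives $r$. ∎

Lemmas 2 and 4 prove Theorem 1(i).

### A.5 Irregular meshes and proof of part (ii)

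**Lemma 5.** *For every $N_2$ there is a scheme with $d+n+1$ gates with the following property. If $X$ has at most $N_2$ points and $\Delta_X\le\tau$, the scheme identifies each $f\in\mathcal F$ on $X$ from $(\mathrm{id},f)_\#\sigma_X$ at every level.*

*Proof.* Apply Lemma 3 in $\mathbb R^{d+n}$ with $\ell=\delta/(2+2\Lambda)$. Choose continuous $\psi_0,\psi_1:\overline\Omega\to[0,1]$ with disjoint supports, such that $\psi_0=1$ where $\mathsf d\le\tau$ and $\psi_1=1$ where $\mathsf d\ge2\tau$. Set

$$\kappa_i(x,y)=\psi_0(x)+\psi_1(x)\theta_i(x,y),\qquad m_0=1/N_2.$$

Let $v_i$ code the cell $Z\cap\{x\in\operatorname{supp}\psi_0\}$ and the nonempty cells $Z\cap Q\cap\{x\in\operatorname{supp}\psi_1\}$, where $Q$ is a cube of $\theta_i$. These cells cover $\{\kappa_i>0\}$.

Since $\Delta_X\le\tau$, some mesh point has $\mathsf d\le\tau$, and every $\kappa_i$ equals $1$ at its token. The reading $b$ is therefore unique. Each $b_i$ is an average of at most $N_2$ codes, so only finitely many readings occur.

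For each of them, choose a triple $(f',X',t')$ that produces it, and an index $l(b)$ with $\|f_{l(b)}-f'\|_\infty\le\delta/2$. Let $\pi$ be continuous, with $\pi(b)$ the point mass at $l(b)$.

Suppose $(f,X,t)$ produces $b$, and let $x\in X$. If $\mathsf d(x)\le2\tau$, then $f(x)=f'(x)=0$. Otherwise $\kappa_i(x,f(x))=1$ for some $i$. The cell of this token has a positive coefficient in $b_i$, so it also contains a token $(x',f'(x'))$. Thus

$$|f(x)-f'(x)|\le|f(x)-f'(x')|+\Lambda|x-x'|\le(1+\Lambda)\ell=\delta/2.$$

In both cases $|f(x)-f_{l(b)}(x)|\le\delta$. ∎

*Proof of Theorem 1(ii).* We use one more gate to choose between the two schemes. Apply Lemma 4 with $P$ so dense that $P^+=\overline\Omega$. Choose $N_1\ge1$ such that $w_N\le r$ for all $N>N_1$.

The function $u\mapsto\bar\lambda(\mathsf d>u)$ is strictly decreasing on $(\tau,2\tau)$. We can therefore fix $u$ in this interval such that $\bar\lambda(\mathsf d=u)=0$ and $\gamma=\bar\lambda(\mathsf d>u)$ is irrational. Let $3e>0$ be the distance from $\gamma$ to the fractions with denominator at most $N_1$.

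Choose $0<\zeta<(u-\tau)/2$ such that the closed set $S=\{x\in\overline\Omega:|\mathsf d(x)-u|\le2\zeta\}$ has $\bar\lambda(S)<e$. Define

$$\kappa_*(x,y)=\min\{1,(|\mathsf d(x)-u|/\zeta-1)_+\}.$$

Let $v_*$ be continuous, equal to $0$ where $\mathsf d\le u-\zeta$ and to $1$ where $\mathsf d\ge u+\zeta$.

By the portmanteau theorem, there is $N_2\ge N_1$ such that admissible meshes with more than $N_2$ points satisfy

$$\sigma_X(S)<e,\qquad|\sigma_X(\mathsf d>u)-\gamma|<e.$$

Now let $X$ be an admissible mesh of $N$ points with $\Delta_X\le\tau$. Consider the reading $b_*$ of the new gate at any level $t$.

- If $N\le N_1$, the set $\{\kappa_*>t\}$ contains a token with $\mathsf d\le\tau$, and $v_*\in\{0,1\}$ on this set. So $b_*$ is a fraction with denominator at most $N_1$, and $|b_*-\gamma|\ge3e$.
- If $N>N_2$, then $b_*$ is the probability of $\{\mathsf d>u\}$ conditioned on an event of probability greater than $1-e$. Such conditioning changes a probability by less than $e$. So $|b_*-\gamma|<2e$.

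Apply Lemma 5 with this $N_2$. Combine all $d+n+3$ gates, with mass threshold the minimum of $1/2$ and the two earlier thresholds. Let $\pi'$ and $\pi''$ be the maps from Lemmas 4 and 5. Choose a continuous $\psi:\mathbb R\to[0,1]$ that equals $1$ within $2e$ of $\gamma$ and $0$ at distance at least $3e$. Set

$$\pi(b',b'',b_*)=\psi(b_*)\pi'(b')+(1-\psi(b_*))\pi''(b'').$$

The first term is nonzero only if $N>N_1$, where Lemma 4 applies. The second is nonzero only if $N\le N_2$, where Lemma 5 applies. The combined scheme thus identifies $f$ on $X$ outside a set of levels of measure at most $\eta$. Lemma 2 completes the proof. ∎

## Appendix B. Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* The derivative of $a_i$ with respect to $q(x)$ is a covariance of $k_i$ and $v_i$, which are bounded on $Z$. Hence the functions $\widehat p(\mu,\cdot)$ are uniformly bounded and uniformly Lipschitz.

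For $\nu=\bar\lambda$, the decoder returns the convolution of $\rho_\varepsilon$ with the zero extension of $\widehat p(\mu,\cdot)$. This converges in $L^2$ as $\varepsilon\to0$, uniformly in $\mu$. For fixed $\varepsilon$, replacing $\bar\lambda$ by $\nu$ changes it by at most $C_\varepsilon W_1(\nu,\bar\lambda)$ at every point. ∎

*Proof of Theorem 2.* A continuous map from a closed subset of a metric space into a normed space extends continuously to the whole space (Dugundji, 1951). So we may assume $\mathcal D=H^{-s}$.

Let $\Pi_m$ be finite-rank orthogonal projections in $H^{-s}$ that converge strongly to the identity, and put $A_m=A\circ\Pi_m$. If $h_m\to h$, then $\Pi_mh_m\to h$. Hence $A_m\to A$ uniformly on compact sets. Let $\mathcal K_m$ be the closed ball of radius $m$ in $H^{-s}$. Then $A_m(\mathcal K_m)$ is compact.

We claim that, for the pair $(\mathcal K_m,A_m)$, there are $\tau,\delta\le1/m$ and a finite $P\subset\Omega$ with $\operatorname{osc}_{\tau,\delta}(P)\le1/m$. Suppose not, and take $\tau_j,\delta_j\to0$. Since $R_{\tau_j}(\mathcal K_m)$ is uniformly Lipschitz, sufficiently dense sets $P$ give $h_j,h_j'\in\mathcal K_m$ with

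$$\|R_{\tau_j}(h_j-h_j')\|_\infty\le2\delta_j,\qquad\|A_m(h_j)-A_m(h_j')\|_{-s'}>1/m.$$

Pass to a subsequence with weak limits $h,h'$. For $\varphi\in C_c^\infty(\Omega;\mathbb R^n)$ and large $j$,

$$\int R_{\tau_j}(h_j-h_j')\cdot\varphi\,dx=\langle h_j-h_j',\rho_{\tau_j}*\varphi\rangle.$$

The left side tends to $0$ and the right side to $\langle h-h',\varphi\rangle$, so $h=h'$. As $\Pi_m$ has finite rank, both $A_m(h_j)$ and $A_m(h'_j)$ converge to $A_m(h)$. This contradiction proves the claim.

Theorem 1(i) now gives a one-head transformer with error at most $2/m$ for $A_m$ on $\mathcal K_m$, for all $\sigma$ near $\bar\lambda$. For $\mu=\mathbf M_{\sigma,\tau}(h)$ we have $G(\mu)=(\mathrm{id},\widehat p(\mu,\cdot))_\#\sigma$. By Lemma 1, there are $\tau_m,\varepsilon_m,r_m\le1/m$ such that

$$\|\mathbf F_{\varepsilon_m}\circ G_m\circ\mathbf M_{\sigma,\tau_m}(h)-A_m(h)\|_{-s'}\le3/m$$

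whenever $h\in\mathcal K_m$ and $W_1(\sigma,\bar\lambda)\le r_m$. Every compact set lies in $\mathcal K_m$ for large $m$, so the first assertion follows.

For the second, let $m(N)$ be the largest $m\le N$ with $W_1(\sigma_{X_N},\bar\lambda)\le r_m$. It exists for large $N$ and tends to infinity. ∎

## Appendix C. Proofs in Section 5.2

### C.1 The Fourier transform of the classical mollifier

Write $\hat\rho(\xi)=\int e^{-ix\cdot\xi}\rho(x)\,dx$. The first bound below is well known; see Johnson (2015) for asymptotics in one dimension. The second controls the zeros of $\hat\rho$.

**Lemma 6.** *There are $a,b,C>0$, depending only on $d$, such that for all $R\ge0$,*

$$\int_{|\xi|>R/2}|\hat\rho|\,d\xi\le Ce^{-a\sqrt R},\qquad\int_{|\xi|\le R}|\hat\rho|^{-1/4}\,d\xi\le Ce^{b\sqrt R}.$$

*Proof.* The function $\hat\rho$ is real and radial. Write $\hat\rho(\xi)=\phi(r)$ with $r=|\xi|$.

**Step 1: Decay.** Let $u=1-|x|^2>0$. For complex $\zeta$ with $|\zeta|\le u/10$, the number $u-2x_1\zeta-\zeta^2$ lies within $u/4$ of $u$. Its reciprocal therefore has real part at least $1/(3u)$. Cauchy's estimate gives

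$$|\partial_1^k\rho(x)|\le c_d\,k!\,(10/u)^ke^{-1/(3u)}\le c_d\,30^k(k!)^2.$$

Hence $|\phi(r)|\le C(30k^2/r)^k$ for all $k\geq1$. For large $r$, the choice $k=\lfloor\sqrt{r/(30e)}\rfloor$ gives $|\phi(r)|\le Ce^{-c\sqrt r}$. This proves the first bound.

**Step 2: A differential equation.** The mollifier satisfies $(1-|x|^2)^2\partial_1\rho+2x_1\rho=0$. Taking Fourier transforms gives

$$(1+\nabla^2)^2(\xi_1\hat\rho)+2\partial_1\hat\rho=0.$$

Since $\nabla^2(\xi_1\phi)=\xi_1(\phi''+\frac{d+1}r\phi')$, this becomes

$$\Big(1+\partial_r^2+\frac{d+1}r\partial_r\Big)^2\phi+\frac2r\phi'=0.$$

Put $m=(d+1)/2$, $g=r^m\phi$ and $V=m(m-1)r^{-2}$. With $w=g''+(1-V)g$, the equation reads

$$w''+(1-V)w=-2g'/r+2mg/r^2. \tag{8}$$

**Step 3: A lower bound on the energy.** For $r\ge1$, let $E=(g^2+g'^2)/r+w^2+w'^2$. Then

$$E'=-\frac{g^2+g'^2}{r^2}+\frac{2g'(w+Vg)}r+2w'\Big(Vw-\frac{2g'}r+\frac{2mg}{r^2}\Big).$$

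We have $|g|,|g'|\le\sqrt{rE}$ and $|w|,|w'|\le\sqrt E$, so $|E'|\le Cr^{-1/2}E$. If $E(1)=0$, the analytic function $\hat\rho$ would vanish for $|\xi|\ge1$, which is impossible. Hence $E(r)\ge ce^{-C\sqrt r}$.

Let $Y=(g,g',g'',g''')$. Then $E\le C|Y|^2$. Together with (8), this yields

$$|Y(r)|\ge ce^{-C\sqrt r},\qquad|Y'(r)|\le C|Y(r)|\qquad(r\ge1). \tag{9}$$

**Step 4: Sublevel sets.** By (9), there is $\ell_0\in(0,1]$ such that $|Y(r)-Y(r_0)|\le|Y(r_0)|/4$ on every interval $I=[r_0,r_0+\ell_0]$ with $r_0\ge1$. Some component of $Y(r_0)$ has size at least $|Y(r_0)|/2$. Thus, for some $k\le3$,

$$|g^{(k)}|\ge y:=|Y(r_0)|/4\quad\text{throughout }I.$$

We use the standard sublevel estimate (Carbery et al., 1999): if $k\ge1$ and $|F^{(k)}|\ge1$ on an interval, the part of the interval where $|F|\le u$ has measure at most $C_ku^{1/k}$. It gives

$$|\{r\in I:|g(r)|\le uy\}|\le Cu^{1/3}\qquad(0<u<1).$$

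For $k=0$ this set is empty. Consequently $\int_I|g|^{-1/4}dr\le Cy^{-1/4}\le Ce^{C\sqrt{r_0}}$.

Sum over intervals covering $[1,R]$ and absorb powers of $R$ into the exponential. For $|\xi|\le1$ we have $\hat\rho(\xi)\ge\cos1$. This proves the second bound. ∎

### C.2 Proof of Proposition 1

We argue componentwise. Write $h-h'=u+(1-\chi_\tau)(h-h')$, where $u=\chi_\tau(h-h')$ is extended by zero. Then $\|u\|_{L^2}+\|\hat u\|_\infty\le C$.

For $s>0$ with $s-\frac12\notin\mathbb Z$, every $\varphi\in H_0^s(\Omega)$ satisfies $\|\mathsf d^{-s}\varphi\|_{L^2}\le C\|\varphi\|_{H^s}$. Moreover, extension by zero is bounded from $H^s_0(\Omega)$ to $H^s(\mathbb R^d)$. See Grisvard (1985, Theorem 1.4.4.4 and Corollary 1.4.4.5).

**Step 1: The boundary layer.** The set $\{x\in\Omega:\mathsf d<5\tau\}$ has volume at most $C\tau$. By the Cauchy–Schwarz inequality, the integral of $|\varphi|$ over it is at most $C\tau^{s+1/2}\|\varphi\|_{H^s}$. Hence

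$$\|(1-\chi_\tau)(h-h')\|_{-s}\le C\tau^{s+1/2}. \tag{10}$$

Also, for every $S>0$,

$$\|u\|_{-s}^2\le C\int(1+|\xi|^2)^{-s}|\hat u|^2d\xi\le C\int_{|\xi|\le S}|\hat u|^2d\xi+CS^{-2s}. \tag{11}$$

**Step 2: From samples to the Fourier transform.** This step adapts Beurling's (1966) argument for sampling band-limited functions. Let $\Delta\ge\Delta_X$, and suppose that $f=\rho_\tau*u$ satisfies $|f|\le\delta$ on $X$. Since $f=0$ outside $\Omega$, every point of $\mathbb R^d$ is within $\Delta$ of a point where $|f|\le\delta$.

Split $f=f_0+f_1$, where $\hat f_0$ is the restriction of $\hat f$ to $|\xi|\le1/(2\Delta)$. Bernstein's inequality bounds each directional derivative of $f_0$ by $\|f_0\|_\infty/(2\Delta)$. Therefore

$$\|f_0\|_\infty\le\delta+\|f_1\|_\infty+\tfrac12\|f_0\|_\infty,$$

and so $\|f\|_\infty\le2\delta+3\|f_1\|_\infty$. As $f$ is supported in $\Omega$, we have $\|\hat f\|_\infty\le C\|f\|_\infty$. Bounding $f_1$ by the integral of $|\hat f_1|$ gives, for all $\xi$,

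$$|\hat u(\xi)\hat\rho(\tau\xi)|\le C\delta+C\tau^{-d}\int_{|\zeta|>\tau/(2\Delta)}|\hat\rho(\zeta)|\,d\zeta. \tag{12}$$

**Step 3: Division by $\hat\rho$.** Take

$$\Delta=\max\{\Delta_X,\tau^{1+1/(2s)}\},\qquad R=\tau/\Delta,\qquad\delta=\delta_\tau:=\exp(-a\tau^{-1/(4s)}).$$

For small $\tau$ we have $|\log\tau|^3\le R\le\tau^{-1/(2s)}$. In particular $\delta_\tau\le e^{-a\sqrt R}$. By Lemma 6, the right side of (12) is at most $C\tau^{-d}e^{-a\sqrt R}$. Since $\hat u$ is bounded,

$$|\hat u(\xi)|^2\le C|\hat u(\xi)|^{1/4}\le C\tau^{-d/4}e^{-a\sqrt R/4}\,|\hat\rho(\tau\xi)|^{-1/4}.$$

Put $c_0=(a/(8b))^2$. The second bound of Lemma 6 gives

$$\int_{|\xi|\le c_0/\Delta}|\hat u|^2d\xi\le C\tau^{-5d/4}e^{-a\sqrt R/8}\le C\tau^{-5d/4}e^{-a|\log\tau|^{3/2}/8}\le C\tau^{2s+1}.$$

Now use (11) with $S=c_0/\Delta$, together with (10) and $\Delta^s\le\Delta_X^s+\tau^{s+1/2}$. ∎

### C.3 Proof of Theorem 3

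Apply Theorem 1 with $\mathcal K=\mathcal B$ and with $\delta'=\min\{\delta,\delta_\tau\}$ in place of $\delta$. Whenever $\Delta_X\le\tau|\log\tau|^{-3}$, Proposition 1 gives

$$\operatorname{osc}_{\tau,\delta'}(X)\le\omega\big(C(\Delta_X^s+\tau^{s+1/2})\big).$$

This proves (ii).

For (i), cover $\Omega$ by at most $N/(n+1)$ grid cubes of side at most $CN^{-1/d}$. Form $P$ by taking one point of $\Omega$ from each cube that meets $\Omega$. Then $\Delta_P\le CN^{-1/d}$ and $\tau^{s+1/2}=N^{-s/d}$. Since $2s/(2s+1)<1$, we have $\Delta_P\le\tau|\log\tau|^{-3}$ for large $N$. Theorem 1(i) completes the proof. ∎

**Other mollifiers.** Estimates (10)–(12) hold for every mollifier. Fix $\vartheta>0$, and take $\Delta=\tau^{1+\vartheta}\ge\Delta_X$ and $\delta=\tau^{s+d}$. Because $\hat\rho$ decays faster than any power, the right side of (12) is at most $C\tau^{s+d}$. Since $\hat\rho\ge\cos1$ on the unit ball, (10) and (11) with $S=1/\tau$ give $\|h-h'\|_{-s}\le C\tau^s$. The proof above, with $\tau$ of order $N^{-1/(d(1+\vartheta))}$, then yields the rate $\omega(CN^{-s/(d(1+\vartheta))})$. Here $C$ also depends on $\rho$ and $\vartheta$.

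## Appendix D. Proof of Theorem 4

Fix a nonzero $\varphi\in C_c^\infty(B(0,1);[-L,L]^n)$. Given disjoint balls $B(z_i,\ell)\subset\Omega$ with $\ell\le1$, and coefficients $u_i\in[-1,1]$, set

$$h_u=\sum_iu_i\,\varphi\big((\cdot-z_i)/\ell\big)\in\mathcal B.$$

Scaling at integer orders and interpolation give $\|h_u\|_{H^s}\le C\ell^{-s}\|h_u\|_{L^2}$. Testing $h_u$ against itself, we obtain

$$\|h_u\|_{-s}\ge c\,\ell^s\|h_u\|_{L^2}\ge c\,\ell^{s+d/2}|u|, \tag{13}$$

where $|u|$ is the Euclidean norm. We also use that $T(h)=T(h')$ implies $e(A,T)\ge\frac12\|A(h)-A(h')\|_{-s'}$.

**(i)** Take $2k$ balls of radius $\ell=ck^{-1/d}$. Let $S$ be the $k$-skeleton of the cube $[-1,1]^{2k}$, that is, the set of its points with at least $k$ coordinates equal to $\pm1$. As the $k$-skeleton of a contractible complex, $S$ is $(k-1)$-connected. There is therefore an odd continuous map from the sphere $\mathbb S^k$ into $S$ (Matoušek, 2003, §5.3).

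By the Borsuk–Ulam theorem, $T(h_u)=T(-h_u)$ for some $u\in S$. Since $|u|\ge\sqrt k$, (13) gives $\|h_u\|_{-s}\ge ck^{-s/d}$. Comparing the inputs $h_u$ and $-h_u$ proves the claims for $A_{h_u}$ and for the identity. If $T$ is linear, then $T(h_u)=0=T(0)$, which proves the claim for $A_0$.

**(ii)** The tokens are determined by $nN$ continuous linear functionals of $h$. So (i) gives $e(A_0,\mathbf M_{X,\tau})\ge cN^{-\alpha s/d}$.

For small $\tau$, the layer $\{x\in\Omega:\mathsf d(x)<3\tau\}$ contains at least $c\tau^{1-d}$ disjoint balls of radius $\tau$. Use these balls with all $u_i=1$. Then $R_\tau h_u=0$, while (13) gives $\|h_u\|_{-s}\ge c\tau^{s+1/2}$. Hence $e(A_0,\mathbf M_{X,\tau})\ge c\tau^{\alpha(s+1/2)}$. The larger of the two bounds gives the claim. ∎
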